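# One boundary sensor and one generic free response identify an analytic 1-D reaction–diffusion system if and only if it is nonlinear

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what can be learned about a semilinear parabolic system on an interval from one scalar measurement at the unactuated boundary, recorded exactly over an arbitrarily short time with zero input. The diffusion and Robin coefficients, the reaction term $f(z,x)$, the initial state and persistent almost periodic disturbances are all unknown. The reaction term is analytic in the state, and the disturbances are analytic in time. The response has to be *rich*: it settles to an exponentially stable steady state, the Floquet exponents are rationally independent, and all principal modes are excited. The last two conditions are shown to be generic. Among rich experiments, the record determines the response to every input. It determines the system itself, up to offsets that cannot be told from disturbances, if and only if $f$ is nonlinear in $x$ somewhere. Uniqueness persists if the competing models only settle and have the same diffusion coefficient. The proof combines a Koopman mode expansion, backstepping and a resonant interaction of four high-frequency solutions.

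## 1 Introduction

Data-driven control usually requires an exciting input (see [20]), because a free response of a general state space model says nothing about its input matrix. Boundary controlled parabolic systems are an exception. Deutscher and Zimmer [3] extract Koopman eigenvalues and modes from an unforced, disturbed record of three sensors. They recover the four constant parameters of a linear plant from an inverse Sturm–Liouville problem and then design a regulator. Spatially varying coefficients are left open. Moreover, the main motivation for the Koopman framework for PDEs [17] is nonlinear dynamics, for which the identification method in [15] uses state data.

For linear equations, passive identification goes back to Suzuki and Murayama [19], who recover a potential and a generic initial state from measurements at both boundaries. One boundary suffices under additional support assumptions [4]. Results on manifolds are given in [5], further passive problems are studied in [21,22], and the extraction of eigenvalues from samples is analyzed in [10]. General reaction terms $f(z,x)$ are recovered in [9,11] from infinitely many active experiments.

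In this paper a general analytic reaction term is recovered from one scalar free response, in the presence of unknown persistent disturbances. For rich experiments, as defined in Section 3, two results are obtained. First, the free response determines the forced response. Second, it determines the plant precisely if the plant is nonlinear. Thus an arbitrarily weak nonlinearity on an arbitrarily short subinterval replaces the second sensor needed in the linear case. To the best of the author's knowledge, neither result is available in the literature for nonlinear plants, even without disturbances. Both are uniqueness theorems, and no error bound is claimed.

Several known ideas are used. The mode expansion is of Foias–Saut type [6]. Combining a transformation kernel with the completeness of the modes is the method of [19]. The parametrization by the boundary output comes from flatness [13,14]. That wave interactions make nonlinear inverse problems more tractable than linear ones was shown in [12] for actively probed hyperbolic equations. Here no probing is possible, so the interacting solutions first have to be deduced from the record.

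Section 2 states the problem, and Section 3 derives the mode expansion. Section 4 passes from the free to the forced response, and Section 5 proves the main theorem. Consequences for output regulation and examples follow in Sections 6 and 7.

*Notation.* Dots and primes are derivatives with respect to $t$ and $z$, and $w(0)$ stands for $w(0,t)$. Estimates for $t\to\infty$ refer to the norm of $C[0,1]$. Almost periodic in the sense of Bohr is abbreviated a.p. Multi-indices $\alpha\neq0$ have finitely many nonzero entries, $e_j$ is a unit multi-index, and $c^\alpha=\prod_jc_j^{\alpha_j}$.

## 2 Problem formulation

Consider the system
$$
\begin{aligned}
\dot x&=\rho x''+f(z,x)+d_1(z,t),\qquad 0<z<1,\\
x'(0)&=q_0x(0)+d_2(t),\\
x'(1)&=q_1x(1)+u+d_3(t),\\
y&=x(0)+d_4(t)
\end{aligned}\tag{1}
$$
with real data, $\rho>0$ and initial state $x_0\in C[0,1]$. The following is assumed throughout.

- The function $f$ is $C^\infty$ on $[0,1]\times\mathcal D$ and holomorphic in $x\in\mathcal D$, where $\mathcal D$ is a complex neighborhood of $\mathbb R$.
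- The disturbances are a.p. Together with their $z$-derivatives, they extend to bounded holomorphic functions of $t$ on a strip around $\mathbb R$.

This includes constants and sinusoids with unknown frequencies and unknown smooth input locations. The system is called *nonlinear* if $f(z,\cdot)$ is not affine for at least one $z$.

For $u=0$ and $t>0$, solutions are smooth and depend analytically on $t$ and $x_0$. Solutions bounded on $\mathbb R$ have the same strip property as the disturbances (see [8, Ch. 3]).

An *experiment* $\Sigma$ is a system (1) with its disturbances and initial state. Its *record* is the output for $u=0$ on an interval $(t_1,t_2)\subset(0,\infty)$. It is *settling* if the free response satisfies $x-x_*\to0$, where $x_*$ is an a.p. solution for $u=0$ with exponentially stable linearization. The deviation $w=x-x_*$ obeys
$$
\begin{gathered}
\dot w=\rho w''+F(z,t,w),\qquad y=w(0)+y_*,\\
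w'(0)=q_0w(0),\qquad w'(1)=q_1w(1)+u,
\end{gathered}\tag{2}
$$
where $y_*=x_*(0)+d_4$ and
$$
F(z,t,w)=f(z,x_*+w)-f(z,x_*)=\sum_{k\ge1}f_k(z,t)w^k .
$$
The series converges for small $w$. Write $a=f_1$.

Two settling experiments $\Sigma$ and $\tilde\Sigma$ are *equivalent* if they have the same $\rho,q_0,q_1,F,y_*$ and initial deviation. In that case $\tilde f(z,x+h(z))-f(z,x)$ is independent of $x$, where $h=(\tilde x_*-x_*)|_{t=0}$. Such offsets cannot be identified, since constant disturbances absorb them.

The problem is to decide whether the record determines the response to every input, and whether it determines $\Sigma$ up to equivalence.

## 3 Koopman mode expansion

### 3.1 Rich experiments

The following result is taken from the Floquet theory of scalar parabolic equations [1] (see [18] for the a.p. setting).

**Lemma 1 (Floquet decomposition).** *The equation $\dot v=\rho v''+av$ with the homogeneous boundary conditions of (2) has solutions $\eta_j(t)\phi_j(z,t)$, $j\in\mathbb N$, $t\in\mathbb R$, with $\phi_j(0,t)=1$ and $\eta_j=\exp\int_0^t\ell_j$, such that:*

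1. *$\phi_j$ and $\ell_j$ are a.p., and the means $\lambda_j$ of $\ell_j$ are strictly decreasing.*
2. *For real $\mu\notin\{\lambda_j\}$, the equation with $a-\mu$ has an exponential dichotomy on $\mathbb R$. Its unstable space is spanned by the $\phi_j$ with $\lambda_j>\mu$.*
3. *For each $t$, the span of the $\phi_j(\cdot,t)$ is dense in $L_2(0,1)$.*

The normalization at $z=0$ is possible because Floquet solutions have a constant zero number, and hence do not vanish at a Robin boundary.

Some standard consequences are needed (see [8, Ch. 7] for dichotomies). By smoothing, the dichotomy also holds in $C[0,1]$. It persists if $\mu$ is replaced by an a.p. function with mean $\mu$. Its projections are a.p., and an a.p. forcing has a unique bounded response, which is a.p. For $\mu\notin\{\lambda_j\}$, every solution with forcing $O(e^{\mu t})$ has the form
$$
r=\sum_{\lambda_j>\mu}b_j\eta_j\phi_j+O(e^{\mu t}).\tag{3}
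$$

The density in item 3 also holds in $C[0,1]$. To see this, apply the evolution from $s$ to $t$, which maps $L_2$ continuously into $C[0,1]$, and let $s\uparrow t$.

Finally, adding $a$ to a self-adjoint operator $\rho\partial_z^2+p(z)$ preserves the dichotomy and its rank if $\mu$ has distance greater than $\sup|a|$ from the spectrum. In particular, $\lambda_j/j^2\to-\rho\pi^2$.

Now let $\Sigma$ be settling, so that all $\lambda_j<0$, and let the $\lambda_j$ be rationally independent. The numbers $\alpha\cdot\lambda$ are then distinct and form a locally finite set $\Lambda$. Put $\Phi_{e_j}=\phi_j$. For $|\alpha|\ge2$, let $\Phi_\alpha$ be the a.p. solution of
$$
\begin{aligned}
\dot\Phi_\alpha+(\alpha\cdot\ell)\Phi_\alpha&=\rho\Phi_\alpha''+a\Phi_\alpha+N_\alpha,\\
N_\alpha&=\sum_{k\ge2}f_k\sum_{\alpha^1+\dots+\alpha^k=\alpha}\Phi_{\alpha^1}\cdots\Phi_{\alpha^k}
\end{aligned}\tag{4}
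$$
with homogeneous boundary conditions. It exists uniquely because $\alpha\cdot\lambda\notin\{\lambda_j\}$.

**Lemma 2 (Mode expansion).** *Under these assumptions there are unique $c_j\in\mathbb R$ such that, for every $\mu\notin\Lambda$, the free response satisfies*
$$
w=\sum_{\alpha\cdot\lambda>\mu}c^\alpha\eta^\alpha\Phi_\alpha+O(e^{\mu t}).\tag{5}
$$

*Proof.* Note that $\eta^\alpha=e^{(\alpha\cdot\lambda+o(1))t}$. Fix $0<\delta<|\lambda_1|$. Linearized stability gives (5) for $\mu=-\delta$.

Suppose that (5) holds for some $\mu\le-\delta$, and take $\nu\in(\mu-\delta,\mu-\delta/2)\setminus\Lambda$. Let $W$ be the sum in (5) for $\nu$, with $c_j$ set to zero for $\lambda_j<\mu$. By (4) and Taylor's formula, $W$ solves (2) up to $O(e^{\nu t})$. Since $w-W=O(e^{\mu t})$ and $w,W=O(e^{-\delta t})$, the difference $w-W$ solves the linearized equation with forcing $O(e^{\nu t})$.

Apply (3) with $\nu$. The $b_j$ with $\lambda_j>\mu$ vanish, and the others define the new $c_j$. Every nonlinear term containing a new $c_j$ has exponent below $\mu-\delta$. Hence (5) holds for $\nu$, and induction proves existence. Uniqueness follows from the distinct decay rates. $\square$

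If $x_*$ is an equilibrium, the $c_j$ are the principal Koopman eigenfunctionals evaluated at $x_0$. The $\Phi_\alpha(0)$ are then the Koopman modes of $y$, with eigenvalues $\alpha\cdot\lambda$.

**Definition.** An experiment is *rich* if it is settling, the $\lambda_j$ are rationally independent, and $c_j\ne0$ for all $j$.

**Lemma 3 (Genericity).** *Let $\Sigma$ be settling.*

1. *Replace $(f,d_1)$ by $(f+p(z)x,\ d_1-px_*)$, which retains $x_*$. The new exponents are rationally independent for a residual set of $p\in C^\infty[0,1]$, and negative for small $p$.*
2. *If the exponents are rationally independent, the experiment is rich for a residual set of $x_0$ in the connected component of the region of attraction that contains $x_*(\cdot,0)$.*

*Proof.* The replacement turns $a$ into $a+p$. Let $\pi_j(t)$ be the $j$th Floquet coordinate. Seek the new mode as $\phi=\phi_j+\chi$ with $\pi_j\chi=0$. Its rate is $\ell_j+\pi_j(p\phi)$, and
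$$
\dot\chi+\ell_j\chi-\rho\chi''-a\chi=p\phi-\pi_j(p\phi)\,\phi .
$$
The left side is invertible on a.p. functions in $\ker\pi_j$. By the implicit function theorem, which applies at every base point, $\lambda_j$ is analytic in $p$.

By Baire's theorem it remains to show that no nontrivial integer relation $\sum_{j\le J}n_j\lambda_j=0$ holds for all $p$. Let $p$ approximate $2\rho\sum_{j\le J}\kappa_j\delta_{z_j}$ with distinct interior points $z_j$ and large $\kappa_j$. The first $J$ eigenvalues of $\rho\partial_z^2+p$ are close to $\rho\kappa_j^2$, and the others stay bounded above. If the first $J$ are widely separated, adding $a$ moves each by at most $\sup|a|$. Suitable $\kappa_j$ therefore violate the relation.

For item 2, the proof of Lemma 2 applies uniformly to initial deviations in a small complex ball. The $b_j$ are given by uniformly convergent variation-of-constants integrals. Thus $c_j$ is holomorphic, with derivative $\pi_j(0)\neq0$ at the origin. The same argument applies at any starting time, so composition with the flow makes $c_j$ analytic on the region of attraction. Its zero set in the stated component is closed and nowhere dense. $\square$

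### 3.2 Models with the same record

The next lemma transfers the expansion to a competing model, whose exponents may be resonant.

**Lemma 4 (Matching of modes).** *Let a rich $\Sigma$ and a settling $\tilde\Sigma$ have the same record. Then $y_*=\tilde y_*$ and $\tilde\rho\le\rho$. Moreover, there are a.p. functions $\tilde\Phi_\alpha$ with*
$$
\tilde\Phi_\alpha(0,t)=\Phi_\alpha(0,t)
$$
*that solve (4) with the coefficients and boundary conditions of $\tilde\Sigma$ and the rates $\ell_j$ of $\Sigma$.*

*Proof.* By analyticity the outputs agree for all $t>0$. The a.p. function $y_*-\tilde y_*$ tends to zero and hence vanishes. Therefore $w(0,t)=\tilde w(0,t)$.

Proceed in order of decreasing $\mu=\alpha\cdot\lambda$, and put
$$
r=\tilde w-\sum_{\beta\cdot\lambda>\mu}c^\beta\eta^\beta\tilde\Phi_\beta .
$$
For a small $\delta>0$, this function solves the linearization of $\tilde\Sigma$ with forcing
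$$
c^\alpha\eta^\alpha\tilde N_\alpha+O(e^{(\mu-\delta)t})+O(e^{-\delta t}\|r\|),
$$
and $r(0)=c^\alpha\eta^\alpha\Phi_\alpha(0)+O(e^{(\mu-\delta)t})$.

If the forcing and $r(0)$ are both $O(e^{\nu t})$ with $\nu\notin\{\tilde\lambda_i\}$, then so is $r$. This follows from (3), because the $\tilde\eta_i$ have distinct rates. Repeated use gives $r=O(e^{\nu t})$ for all $\nu>\mu$. Consequently $R=r/(c^\alpha\eta^\alpha)$ grows subexponentially. Up to exponentially small errors, it satisfies the required version of (4) and $R(0)=\Phi_\alpha(0)$.

At most one $\tilde\lambda_i$ equals $\mu$. Write $R=b(t)\tilde\phi_i+R^\perp$ with $\tilde\pi_iR^\perp=0$, or $R=R^\perp$ if there is none. The equation for $R^\perp$ has a dichotomy, so $R^\perp$ is a.p. up to $o(1)$. Evaluation at $z=0$ shows the same for $b$. Thus $R=\tilde\Phi_\alpha+o(1)$ with an a.p. function $\tilde\Phi_\alpha$. Passing to the limit along common almost periods removes the errors from the equation and the boundary value.

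For $\alpha=e_j$ the equation is homogeneous and $\tilde\Phi_{e_j}\neq0$, which excludes a dichotomy. Hence $\{\lambda_j\}\subset\{\tilde\lambda_i\}$. This gives $\lambda_j\le\tilde\lambda_j$, and so $\tilde\rho\le\rho$. $\square$

## 4 From the free to the forced response

In the proofs of this and the next section, time is scaled so that $\rho=1$.

Let $\mathcal G$ consist of the smooth complex functions of $(z,t)$ or $t$ for which each $z$-derivative satisfies a bound $|\partial_t^m\cdot|\le MR^mm!^{3/2}$ on compact time intervals. This algebra contains the $f_k$, the $\eta^\alpha\Phi_\alpha$ and cutoff functions in time.

Values may also be formal power series in finitely many parameters $\varepsilon_i$. All calculations are then truncated at an arbitrary finite degree, so no convergence in the parameters is required.

**Lemma 5 (Cauchy problem and backstepping).** *Let $V,\tilde V,H\in\mathcal G$.*

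1. *For $\xi\in\mathbb R$, the equation*
$$
v''+\xi^2v=(\pm\partial_t-V)v+H\tag{6}
$$
*with $v,v'\in\mathcal G$ prescribed at one point has a unique solution in $\mathcal G$. The bounds for $\partial_t^mv$ are proportional to those of the data, uniformly in $\xi$. The solution vanishes on time intervals on which $H$ and the Cauchy data vanish.*
2. *There is a kernel $K$ such that*
$$
\mathcal Tv=v+\int_0^zK(z,\zeta,t)v(\zeta,t)\,d\zeta
$$
*maps solutions of $\dot v=v''+Vv$, $v'(0)=q_0v(0)$ to solutions of the same problem with $\tilde V,\tilde q_0$.*
3. *If $K(z_1,\cdot,\cdot)=K_z(z_1,\cdot,\cdot)=0$ for some $z_1>0$, then $q_0=\tilde q_0$ and $V=\tilde V$ for $z\le z_1$.*

*Proof.* The method is that of [2,16]. Integration by parts gives the kernel equations
$$
\begin{gathered}
K_{zz}-K_{\zeta\zeta}=K_t+\big(V(\zeta,t)-\tilde V(z,t)\big)K,\qquad K_\zeta(z,0)=q_0K(z,0),\\
K(z,z)=\tilde q_0-q_0+\tfrac12\int_0^z(V-\tilde V)\,d\zeta .
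\end{gathered}\tag{7}
$$
The Green's function of the wave operator with this Robin condition is
$$
\tfrac12\mathbf 1_{|\zeta-\zeta'|<\sigma}+\big(e^{-q_0(\sigma-\zeta-\zeta')}-\tfrac12\big)\mathbf 1_{\zeta+\zeta'<\sigma},
$$
where $\sigma$ is the distance in $z$. Its $L_1$-norm in $\zeta'$ is $O(\sigma)$. For (6), the Green's function satisfies $|\sin(\xi\sigma)/\xi|\le\sigma$.

Both problems therefore take the form $X=X_0+\mathcal J\mathcal LX$. Here $\mathcal J$ commutes with $\partial_t$ and is majorized by a double integration in $z$, and $\mathcal L$ is of first order in $t$. Leibniz' rule and induction give
$$
|\partial_t^m(\mathcal J\mathcal L)^nX_0|\le MR_1^{m+n}\frac{(m+n)!^{3/2}}{(2n)!}.
$$
Since $(m+n)!\le2^{m+n}m!\,n!$, the Neumann series converges with the required bounds. Spatial regularity follows by differentiating the integral equation. The same estimate gives uniqueness.

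In item 3, integrate the wave equation backward from $z_1$. The domain of dependence stays in $\zeta\le z$, so $K=0$ for $z\le z_1$. The last equation in (7) gives the claim. $\square$

Let $Y$ be a power series with coefficients in $\mathcal G$ and no constant term. Solving degree by degree gives a unique series $w=\mathcal W[Y]$ without constant term such that
$$
\dot w=w''+F(z,t,w),\qquad w(0)=Y,\qquad w'(0)=q_0Y .
$$
The input that produces $Y$ is
$$
\mathcal U[Y]=w'(1)-q_1w(1)=\sum_{n\ge1}\frac1{n!}\,\mathcal U_n(Y,\dots,Y),
$$
with symmetric multilinear operators $\mathcal U_n$.

**Theorem 6 (Inverse input–output map).** *Let a rich $\Sigma$ and a settling $\tilde\Sigma$ with $\tilde\rho=\rho$ have the same record. Then $\mathcal U=\tilde{\mathcal U}$.*

*Proof.* Put $D_n=\tilde{\mathcal U}_n-\mathcal U_n$. Fix $Y_1,\dots,Y_{n-1}\in\mathcal G$ and let $Y=\sum_i\varepsilon_iY_i$. Consider the two linear equations with potentials $F_w(\mathcal W[Y])$ and $\tilde F_w(\tilde{\mathcal W}[Y])$ and common output $\eta\in\mathcal G$. Then $D_n(Y_1,\dots,Y_{n-1},\eta)$ is the coefficient of $\varepsilon_1\cdots\varepsilon_{n-1}$ in the difference of their inputs.

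By Lemma 5, both solutions are backstepping transforms of the solution $v$ with potential $a$, Robin coefficient $q_0$ and output $\eta$. The term $v'(1)$ cancels in the difference, so
$$
D_n(Y_1,\dots,Y_{n-1},\eta)=b_0(t)v(1,t)+\int_0^1b_1(\zeta,t)v(\zeta,t)\,d\zeta,\tag{8}
$$
where $b_0,b_1$ do not depend on $\eta$. For $\eta=\eta_j$ one has $v=\eta_j\phi_j$. These profiles span a dense subspace of $C[0,1]$ at each time. Hence, if (8) vanishes for all $\eta_j$, it vanishes for every $\eta$.

Now take $Y=\sum_\alpha\varepsilon^\alpha\eta^\alpha\Phi_\alpha(0)$ in any finite number of parameters. By (4) and Lemma 4,
$$
\mathcal W[Y]=\sum_\alpha\varepsilon^\alpha\eta^\alpha\Phi_\alpha,\qquad
\tilde{\mathcal W}[Y]=\sum_\alpha\varepsilon^\alpha\eta^\alpha\tilde\Phi_\alpha,
$$
and therefore $\mathcal U[Y]=\tilde{\mathcal U}[Y]=0$. Suppose that $D_m=0$ for $m<n$. The terms of degree $n$ give $D_n(\eta_{j_1},\dots,\eta_{j_n})=0$ for all indices. By symmetry and (8), the arguments can be replaced one at a time by arbitrary elements of $\mathcal G$. Thus $D_n=0$. $\square$

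## 5 Solution of the inverse problem

Theorem 6 makes outputs available that never occurred in the experiment. The next lemma uses three of them to probe the interior. It is proved in the Appendix.

**Lemma 7 (Wave mixing).** *Assume $\mathcal U=\tilde{\mathcal U}$. For $\eta\in\mathcal G$ let $w=\mathcal W[\varepsilon\eta]$, and define the power series*
$$
V=F_w(z,t,w),\qquad B=F_{ww}(z,t,w),
$$
*and likewise $\tilde V,\tilde B$. Then $V=\tilde V$ at every point of $(0,1)\times\mathbb R$ at which $B$ or $\tilde B$ is a nonzero series.*

With this, the main result can be shown.

**Theorem 8 (Identification from one sensor).** *Let $\Sigma$ be rich, and let $\tilde\Sigma$ be a settling experiment with the same record. Then $\tilde\rho\le\rho$, with equality if $\tilde\Sigma$ is rich. If $\tilde\rho=\rho$, the following holds.*

*(a) The two experiments have the same output for every input $u$.*

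*(b) If $\Sigma$ is nonlinear, then $\Sigma$ and $\tilde\Sigma$ are equivalent.*

*Conversely:*

*(c) If a rich $\Sigma$ is not nonlinear, infinitely many pairwise inequivalent rich experiments have its record.*

*Proof.* The statement on $\rho$ follows from Lemma 4 and symmetry. Let $\tilde\rho=\rho=1$, so that $\mathcal U=\tilde{\mathcal U}$. Let $K$ be the kernel from $(a,q_0)$ to $(\tilde a,\tilde q_0)$. Consider the open set
$$
\mathcal N=\{z\in(0,1):f(z,\cdot)\text{ or }\tilde f(z,\cdot)\text{ is not affine}\}.
$$
In Steps 1 and 2, assume $\mathcal N\neq\emptyset$ and put $z_1=\sup\mathcal N$.

*Step 1: the interval $[0,z_1]$.* Fix $z\in\mathcal N$ and $t$. By analyticity there is a least $k\ge2$ for which $f_k(z,t)$ or $\tilde f_k(z,t)$ is nonzero. Write $\mathcal W[\varepsilon\eta]=\varepsilon v+\cdots$, so that $\tilde{\mathcal W}[\varepsilon\eta]=\varepsilon\mathcal Tv+\cdots$.

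If $v$ and $\mathcal Tv$ do not vanish at $(z,t)$, Lemma 7 applies there. The coefficient of $\varepsilon^{k-1}$ gives $f_kv^{k-1}=\tilde f_k(\mathcal Tv)^{k-1}$. By density of the profiles $v(\cdot,t)$,
$$
f_k\,h(z)^{k-1}=\tilde f_k\Big(h(z)+\int_0^zK(z,\zeta,t)h(\zeta)\,d\zeta\Big)^{k-1}
$$
for all $h\in C[0,1]$. Narrow peaks at $z$ give $f_k=\tilde f_k\neq0$. Functions with $h(z)=0$ then give $K(z,\cdot,t)=0$.

Since $\mathcal N$ is open, $K_z$ vanishes there as well. Lemma 5 yields $q_0=\tilde q_0$ and $a=\tilde a$ on $[0,z_1]$.

Now let $n\ge2$, and suppose that $f_m=\tilde f_m$ on $[0,z_1]$ for $m<n$. Then $\mathcal W[\varepsilon\eta]$ and $\tilde{\mathcal W}[\varepsilon\eta]$ agree there up to degree $n-1$, so
$$
V-\tilde V=n(f_n-\tilde f_n)v^{n-1}\varepsilon^{n-1}+\cdots .
$$
Lemma 7 gives $f_n=\tilde f_n$ on $\mathcal N$, and both vanish on $(0,1)\setminus\mathcal N$. By induction and analyticity, $F=\tilde F$ on $[0,z_1]$.

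*Step 2: the interval $[z_1,1]$.* For $z>z_1$ both equations are linear with time-independent potentials. On $[z_1,1]$ let $\psi(z,\mu)$ solve
$$
\psi''+a\psi=\mu\psi,\qquad\psi(1)=1,\qquad\psi'(1)=q_1,
$$
and define $\tilde\psi$ likewise. By the Borg–Marchenko theorem [7, Ch. 1], the function $\psi'(z_1,\cdot)/\psi(z_1,\cdot)$ determines $q_1$ and $a$ on $[z_1,1]$. For $z_1=1$ this is trivial. It therefore suffices to show that $\psi$ and $\tilde\psi$ have the same Cauchy data at $z_1$.

Suppose not. These data are entire in $\mu$, so they differ at $\mu=-\xi^2$ for a sequence $\xi\to\infty$. With $V$ as in Lemma 7, solve
$$
-\dot p=p''+Vp,\qquad p(1)=e^{\xi^2t},\qquad p'(1)=q_1p(1),
$$
and define $\tilde p$ likewise. On $[z_1,1]$ one has $p=e^{\xi^2t}\psi$.

Pair $p$ with the solution of $\dot v=v''+Vv$, $v'(0)=q_0v(0)$, whose output is a compactly supported $\chi\in\mathcal G$. If $u$ is its input, Green's formula gives
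$$
\int e^{\xi^2t}u\,dt=\int\big(q_0p(0)-p'(0)\big)\chi\,dt .
$$
This input is the derivative of $\mathcal U$ at $\varepsilon\eta$ in the direction $\chi$, so it is the same for both systems. Hence $r=e^{-\xi^2t}(p-\tilde p)$ satisfies, on $[0,z_1]$,
$$
r''+\xi^2r=-(\partial_t+V)r,\qquad r'(0)=q_0r(0).\tag{9}
$$

The Cauchy data of $r$ at $z_1$ are real, not both zero, and independent of $t$ and $\varepsilon$. After scaling $r$, they are those of $g(z)=\cos(\xi z+\gamma)$ for some real $\gamma=\gamma(\xi)$. Lemma 5 and variation of constants give
$$
r-g=O(\xi^{-1}),\qquad\dot r=O(\xi^{-1}),\qquad r'-g'=O(1).
$$
The boundary condition in (9) implies $\xi\sin\gamma=O(1)$. Multiplying (9) by $g$ and integrating now yields
$$
\cos\gamma\,(q_0\cos\gamma+\xi\sin\gamma)=\tfrac12\int_0^{z_1}V\,dz+O(\xi^{-1}).
$$
The left side does not contain $\varepsilon$. Letting $\xi\to\infty$ shows that $\int_0^{z_1}V\,dz$ does not contain it either.

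Let $k\ge2$ be least with $f_k\not\equiv0$. It exists by Step 1. The coefficient of $\varepsilon^{k-1}$ and density give $\int_0^{z_1}f_kh^{k-1}dz=0$ for every $t$ and every continuous $h$. Differentiating at $h=1$ gives $f_k\equiv0$, a contradiction.

Thus $F=\tilde F$ and $q_1=\tilde q_1$. The difference of the two free deviations solves a linear equation with zero Cauchy data at $z=0$, so it vanishes by Lemma 5. The experiments are equivalent. This proves (b), and also (a) if $\mathcal N\neq\emptyset$.

*Step 3: linear systems.* If $\mathcal N=\emptyset$, then $\mathcal T$ is time-independent and boundedly invertible. The functional (8) vanishes for $n=1$. Hence $\mathcal T$ maps solutions of (2) to solutions for $\tilde\Sigma$ with the same input and output. By Lemma 5 it maps the free deviation $w$ to $\tilde w$. This completes (a).

For (c), use the classical Gelfand–Levitan deformation [7, Ch. 1]. For $s>0$ put
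$$
\begin{gathered}
\vartheta=1+s\int_0^z\phi_1^2\,d\zeta,\qquad K=-s\,\frac{\phi_1(z)\phi_1(\zeta)}{\vartheta(z)},\\
\tilde a=a+2(\ln\vartheta)'',\qquad\tilde q_i=q_i+K(i,i),\quad i=0,1.
\end{gathered}\tag{10}
$$
Direct differentiation verifies (7) and $K_z(1,\zeta)=\tilde q_1K(1,\zeta)$. Take $\tilde f=\tilde ax$, $\tilde x_0=\mathcal Tw(\cdot,0)$, $\tilde d_4=y_*$ and no other disturbances. This experiment has the same output, exponents and coefficients $c_j$. Since $\tilde q_0=q_0-s$, different values of $s$ give inequivalent experiments. $\square$

**Remark 9.** If both experiments are undisturbed and $f(z,0)=\tilde f(z,0)=0$, equivalence means $f=\tilde f$ and $x_0=\tilde x_0$. Indeed, $w=-x_*$ solves (2). Thus $\tilde x_*-x_*$ solves the second plant with zero Cauchy data at $z=0$, and it vanishes by Lemma 5. $\triangleleft$

**Remark 10.** A smooth diffusion coefficient $\rho(z)>0$ and a smooth convection term $b(z)x'$ can be removed by rescaling $z$ and $x$. This leaves $y$ unchanged and multiplies $u$ by a positive constant. Theorem 8 then applies to the transformed system. By reflection, part (b) also holds for a sensor at $z=1$. $\triangleleft$

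## 6 Data-driven output regulation

Theorem 8 justifies designing an output feedback regulator for a model that was fitted to the free response only.

**Corollary 11 (Transfer of regulators and finite data).** *Let $\Sigma$ be rich.*

1. *Let $\tilde\Sigma$ be settling, with the same record and $\tilde\rho=\rho$. Suppose that an output feedback, switched on at $t_2$, achieves asymptotic tracking with bounded states for $\tilde\Sigma$. Then the same input, output and controller state belong to a closed-loop solution of $\Sigma$ with bounded state.*
2. *Let $\Sigma$ be nonlinear. Suppose that it belongs to a family of settling experiments with common $\rho$, indexed by a compact metric space on which each output value depends continuously. Let $(s_i)$ be dense in $(t_1,t_2)$, and let $\mathcal O$ be an open set containing all members equivalent to $\Sigma$. Then there are $n\in\mathbb N$ and $\delta>0$ such that every member with $|\tilde y(s_i)-y(s_i)|\le\delta$ for $i\le n$ lies in $\mathcal O$.*

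*Proof.* For item 1, the deviations under a common input satisfy $\tilde w=w$ or $\tilde w=\mathcal Tw$, and both steady states are bounded.

If item 2 fails, choose a member outside $\mathcal O$ for each $n$ and $\delta=1/n$. A limit point lies outside $\mathcal O$ and has the record of $\Sigma$. This contradicts Theorem 8(b). $\square$

## 7 Examples

Let $q_0=q_1=0$ and $f=-x-x^3$, with arbitrary admissible disturbances. Since $f_x\le-1$, the comparison principle shows that all free responses converge exponentially to one a.p. solution. After a generic small modification as in Lemma 3, a residual set of initial states in $C[0,1]$ gives rich experiments. Each of their records identifies the plant in the sense of Theorem 8, without using the fact that $f$ is a polynomial. If the cubic term is deleted, (10) gives a continuum of plants with the same record.

Richness cannot be omitted. For the unmodified, undisturbed system, a nonzero constant initial state gives a spatially constant solution $x(t)$. Let $m(z)>0$ be smooth and equal to one near both boundaries. Then $m(z)x(t)$ has the same output and solves (1) with
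$$
\tilde f(z,x)=m\,f(x/m)-\rho\,\frac{m''}{m}\,x .
$$

The case $\tilde\rho<\rho$ also occurs. Take an undisturbed experiment with $q_1=0$ and with $f$ independent of $z$ near $z=1$. Reflection at $z=1$ and rescaling to the unit interval give a settling experiment with the same record and $\tilde\rho=\rho/4$. Its antisymmetric modes are not excited.

## 8 Concluding remarks

For rich experiments, one passive boundary measurement contains the whole forced response, and nonlinearity is exactly what makes it contain the plant. The proof uses infinitely many modes and analytic continuation. It therefore gives no estimate of the number of samples or the noise level in Corollary 11. Such estimates for restricted model classes are of practical interest. A single in-domain sensor and coupled systems with unmeasured components remain open.

## Appendix: Proof of Lemma 7

Put
$$
C=F_{www}(z,t,w),\qquad\Gamma=-q_1-\tfrac12\int_z^1V\,d\zeta,\qquad\mathcal P=\partial_t-\partial_z^2-V,
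$$
and define the corresponding quantities for $\tilde\Sigma$.

*An integral identity.* For $\tau\in\mathbb R$ and large real $N$, set $\xi_1=\xi_2=2N$ and
$$
\xi_3=\frac{4N^2}{4N-\tau}-\frac{4N-\tau}2,\qquad
\xi_0=\frac{4N^2}{4N-\tau}+\frac{4N-\tau}2 .
$$
Then $\xi_3=-N+O(1)$, $\xi_0=3N+O(1)$, and
$$
\xi_1^2+\xi_2^2+\xi_3^2=\xi_0^2,\qquad\xi_1+\xi_2+\xi_3=\xi_0+\tau .\tag{A.1}
$$

Consider the output $\varepsilon\eta+\sum_{l=1}^3\varepsilon_le^{-\xi_l^2t}$. The coefficients $v_l$, $v_{lm}$, $v_{123}$ of $\varepsilon_l$, $\varepsilon_l\varepsilon_m$ ($l<m$), $\varepsilon_1\varepsilon_2\varepsilon_3$ in its solution satisfy
$$
\begin{gathered}
\mathcal Pv_l=0,\qquad\mathcal Pv_{lm}=Bv_lv_m,\\
\mathcal Pv_{123}=S:=Cv_1v_2v_3+B(v_1v_{23}+v_2v_{13}+v_3v_{12}).
\end{gathered}
$$
Here $v_l(0)=e^{-\xi_l^2t}$ and $v_l'(0)=q_0v_l(0)$. The other coefficients have zero Cauchy data at $z=0$.

For a compactly supported $\chi\in\mathcal G$, solve
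$$
-\dot p=p''+Vp,\qquad p(1)=\chi e^{\xi_0^2t},\qquad p'(1)=q_1p(1).
$$
By Lemma 5, $p$ has compact support in time. Green's formula gives
$$
\iint pS\,dz\,dt=-\int p(1)\big(v_{123}'(1)-q_1v_{123}(1)\big)\,dt .
$$
Since $\mathcal U=\tilde{\mathcal U}$, it follows that
$$
\iint(pS-\tilde p\tilde S)\,dz\,dt=0.\tag{A.2}
$$
By (A.1), the exponentials in time cancel in $pS$. They are removed from all functions from now on, so that each equation has the form (6).

*High-frequency expansions.* Call $e^{i\kappa z}b$ a *wave* if $b$ has an expansion in powers of $1/N$ whose coefficients belong to $\mathcal G$ and are polynomials in $\tau$. Every wave number below is $N$ times an analytic function of $\tau/N$. Applying the operator of (6) to a wave gives the amplitude
$$
(\xi^2-\kappa^2)b+2i\kappa b'+b''-(\pm\partial_t-V)b .
$$

For $\kappa=\pm\xi$, the coefficients of $b$ are found recursively by integration in $z$. The integration constants of these two free waves are used to match the Cauchy data. If $\xi^2-\kappa^2$ has exact order $N^2$, the coefficients are found algebraically from the source. Truncation leaves residuals of arbitrarily high order in $1/N$. The uniform bound in Lemma 5 shows that the resulting sums are asymptotic expansions of the exact solutions.

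Thus $v_l$ consists of waves with numbers $\pm\xi_l$, and the amplitude of $e^{i\xi_lz}$ is
$$
b_l=\tfrac12\Big[1+\frac1{i\xi_l}\Big(q_0-\tfrac12\int_0^zV\,d\zeta\Big)+O(N^{-2})\Big].
$$
The function $p$ consists of two terms with phases $e^{\pm i\xi_0(1-z)}$. For the upper sign the amplitude is
$$
b_0=\tfrac12\Big[\chi+\frac1{i\xi_0}\Big(\Gamma\chi-\tfrac12(1-z)\dot\chi\Big)+O(N^{-2})\Big].
$$
The function $v_{lm}$ consists of free waves with numbers $\pm(\xi_l^2+\xi_m^2)^{1/2}$ and forced waves with numbers $\pm\xi_l\pm\xi_m$. For the forced waves the divisor is $\pm2\xi_l\xi_m$, which has exact order $N^2$. The amplitude for $\xi_l+\xi_m$ is
$$
b_{lm}=\frac{b_lb_m}{2\xi_l\xi_m}\Big[B+\frac{i(\xi_l+\xi_m)}{\xi_l\xi_m}B'+O(N^{-2})\Big].
$$

*The resonant term.* For the wave numbers $\kappa$ in $S$, the possible limits of $\kappa/N$ are
$$
\pm1,\quad\pm3,\quad\pm5,\quad\pm1\pm\sqrt8,\quad\pm2\pm\sqrt5 .
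$$
The limit $3$ occurs only for $\kappa=\xi_1+\xi_2+\xi_3$. The product of this wave with the upper term of $p$ is $e^{i\xi_0}e^{i\tau z}E$, where
$$
E=b_0\big(Cb_1b_2b_3+B(b_1b_{23}+b_2b_{13}+b_3b_{12})\big).
$$
One has
$$
\sum_{l=1}^3\frac1{\xi_l}=O(N^{-2}),\qquad
\sum_{1\le l<m\le3}\frac1{2\xi_l\xi_m}=-\frac3{8N^2}+O(N^{-3}).
$$
Consequently,
$$
\begin{aligned}
16E={}&\Big[\chi+\frac{\Gamma\chi-\frac12(1-z)\dot\chi}{3iN}+O(N^{-2})\Big]\\
&\times\Big[C-\frac{3B^2}{8N^2}+\frac{k_1\tau B^2+k_2(B^2)'}{N^3}+O(N^{-4})\Big],
\end{aligned}\tag{A.3}
$$
where $k_1,k_2$ are numerical constants.

*Localization.* The only other resonant product has all signs reversed and carries the factor $e^{-i\xi_0}$. Every remaining product oscillates in $z$ with a frequency of order $N$. Repeated integration by parts reduces its integral to endpoint terms. These are series in $1/N$ with coefficients polynomial in $\tau$, multiplied by $e^{\pm i\xi_0}$ at $z=0$ and by $e^{i\kappa}$ at $z=1$.

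For fixed $\tau$, the left side of (A.2) is therefore a finite sum of distinct exponentials $e^{icN}$ times asymptotic series in $1/N$. A nonzero trigonometric sum does not tend to zero, so each series vanishes separately.

Take $c=3$, divide by $e^{i\xi_0}$, and write $E-\tilde E\sim\sum_{n,m}N^{-n}\tau^mE_{nm}$. For each $n$ and all real $\tau$,
$$
\sum_m\tau^m\iint e^{i\tau z}E_{nm}\,dz\,dt=P_n(\tau)+e^{i\tau}Q_n(\tau),
$$
with polynomials $P_n,Q_n$. The right side is the Fourier transform of a distribution supported in $\{0,1\}$. Hence
$$
\sum_m(i\partial_z)^m\int E_{nm}\,dt=0,\qquad0<z<1.\tag{A.4}
$$

*Evaluation.* Insert (A.3) into (A.4), and recall that $\chi$ is arbitrary. The orders $n=0$ and $n=1$ give
$$
C=\tilde C,\qquad C(\Gamma-\tilde\Gamma)=0 .
$$
On an open rectangle where $C=0$, choose $\chi$ supported in its time interval. The orders $n=2$ and $n=3$ then give, on that rectangle,
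$$
B^2=\tilde B^2,\qquad B^2(\Gamma-\tilde\Gamma)=0 .
$$

These identities hold at every truncation degree in $\varepsilon$, and thus in $\mathbb C[[\varepsilon]]$, which has no zero divisors. Let $\mathcal B$ be the open set on which $B$ or $\tilde B$ is nonzero. Then $\Gamma=\tilde\Gamma$ on
$$
\mathcal B\cap\big(\{C\ne0\}\cup\operatorname{int}\{C=0\}\big),
$$
which is open and dense in $\mathcal B$. Since $\Gamma'=V/2$, differentiation and continuity give $V=\tilde V$ on $\mathcal B$. $\square$
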